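\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\overline{\mathcal{R}}(T)}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Bandit Linear Control via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cassel and Koren showed that a known linear system can be controlled efficiently with $\tilde O(\sqrt T)$ regret from bandit feedback, when the costs are adversarial, strongly convex and smooth. We give a short, self-contained proof of their bound, using a different algorithm. The algorithm perturbs its action in every round, and one integration by parts then reduces the problem to online least squares with delay. The proof needs no losses with memory, no randomized update schedule and no bound on the movement of the policy. It also improves the dependence on the dimension, and requires neither stochastic noise nor diagonal strong stability.
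\end{abstract}

\section{Introduction}

A learner with bandit feedback sees only the cost of the decision she made, so she must experiment in order to improve. In control these experiments have lasting effects, because each decision changes the state from which later ones are made. A basic model with this feature is the linear system
\begin{equation}\label{eq:dyn}
    x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with state $x_t\in\R^d$, action $u_t\in\R^k$, noise $w_t\in\R^d$, and a cost $c_t(x_t,u_t)$ that changes from round to round. The main theorem of Cassel and Koren~\cite{CK} gives an efficient algorithm with $\tilde O(\sqrt T)$ regret for this model, for stochastic noise and strongly convex, smooth costs.

Their proof goes through bandit convex optimization with memory. It replaces each cost by a surrogate function of the last few policies, and imports the strong convexity of the expected surrogate, which is the technical core of~\cite{AHS}. It then freezes the policy for random intervals, bounds their lengths by a Markov chain argument, charges for every change of policy, and analyzes a base algorithm on smoothed losses.

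\paragraph{Contributions.}
We prove the same regret bound, constants included, without these steps. Write the action as $u_t=-K_0x_t+v_t$, where $K_0$ is a stabilizing controller, and call $v_t$ the \emph{input}. The proof rests on two observations.
\begin{enumerate}[label=(\arabic*)]
\item The input $v_t=u_t+K_0x_t$ is a linear function of the current state and action. Hence strong convexity of $c_t$ gives curvature in $v_t$, whatever the noise.
\item Suppose that every input is perturbed independently, and that the learner waits before using her feedback. Then integration by parts gives an exactly unbiased estimate of the derivative of $c_t$ in each recent input, \emph{at the point actually visited}.
\end{enumerate}
So we can linearize the cost along the learner's own trajectory. We never ask what her current policy would have cost had she played it all along, and consecutive policies may be far apart. What remains is the regret of online least squares, which telescopes.

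The result is Theorem~\ref{thm:main}, and Corollary~\ref{cor:CK} deduces the bound of~\cite{CK} from it. The algorithm that attains the bound differs from theirs. No result of the papers cited below is used in the proof.

\paragraph{Related work.}
Without dynamics, the $\tilde O(\sqrt T)$ rate is due to~\cite{HL} and is tight by~\cite{Shamir}. For control with quadratic costs, it was extended to semi-adversarial noise in~\cite{SNH} and to adversarial noise in~\cite{SSNH}. The closest result to ours is that of Sun and Lu~\cite{SL}, who obtain it for strongly convex and smooth costs under adversarial noise, even with partial observation. Thus the rate under adversarial noise is not new. Their proof keeps the randomized schedule and the movement cost of~\cite{CK}, and adds Newton steps and a delay.

The closest algorithm is that of Ghai et al.~\cite{Ghai}, who perturb the actions and use a likelihood-ratio estimate~\cite{Williams} with delayed updates. They rely on a slowly moving policy and obtain $\tilde O(T^{2/3})$ regret for smooth convex costs. Delay is also used to gain independence in~\cite{GHH,SNH}. With full feedback, memory is traded for delay in~\cite{FS,MI,AIEC}, and Simchowitz~\cite{Sim} combines a Newton-type update with the invertibility of the input response, of which observation~(1) is a pointwise form. Our least squares analysis is that of~\cite{HAK}, with the projection of~\cite{LACL} and the interleaving of~\cite{WO}. The contribution here is the reduction in Lemma~\ref{lem:reduction}, which makes these tools sufficient.

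\section{Preliminaries}

\subsection{Problem Setup: Bandit Linear Control}

The matrices $A,B$ and the horizon $T\ge2$ are known, and $x_1=0$. An oblivious adversary fixes the costs. In round $t$ the learner chooses $u_t$, and then observes $x_{t+1}$ and the number $c_t(z_t)$, where $z_t=(x_t,u_t)$. In particular she can recover $w_t$ from \eqref{eq:dyn}. Vectors indexed by a time $t\le0$ are zero.

\begin{definition}[strong stability \cite{Cohen}]
Let $\kappa\ge1$ and $0<\gamma\le1$. A controller $K\in\R^{k\times d}$ is $(\kappa,\gamma)$-strongly stable if $A_K:=A-BK=Q\Lambda Q^{-1}$ for some possibly complex matrices with $\norm{\Lambda}\le1-\gamma$ and $\norm K,\norm Q,\norm{Q^{-1}}\le\kappa$.
\end{definition}

Let $\cK$ be the class of these controllers; each satisfies $\norm{A_K^j}\le\kappa^2(1-\gamma)^j$. The class in~\cite{CK} is smaller, as it also requires $\Lambda$ to be diagonal. With $z_t^K$ denoting the trajectory of $u_t=-Kx_t$ under the same noise, the pseudo-regret is
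\[
    \Reg=\max_{K\in\cK}\E\sum_{t=1}^T\big(c_t(z_t)-c_t(z^K_t)\big).
\]

\paragraph{Assumptions.}
We use the first four assumptions of~\cite{CK}, with known constants:
\begin{enumerate}[nosep]
\item $\norm B\le\kappa_B$, where $\kappa_B\ge1$;
\item $\norm{w_t}\le W$ for all $t$;
\item for large enough $D$, if $\norm x,\norm u\le D$ then $|c_t(x,u)|\le CD^2$ and $\norm{\nabla_xc_t(x,u)},\norm{\nabla_uc_t(x,u)}\le GD$;
\item each $c_t$ is $\alpha$-strongly convex and $\beta$-smooth.
\end{enumerate}
We need Assumption~3 at a single radius $D\ge D_0:=8\kappa^5W/\gamma^2$. The noise may have any law that is independent of the learner's randomization. We condition on it, so \emph{in the proof of Theorem~\ref{thm:main} the noise is a fixed sequence}.

\subsection{Disturbance-Action Policies}

Fix $K_0\in\cK$, and write $A_0=A-BK_0=Q\Lambda Q^{-1}$ as in the definition.\footnote{A suitable $Q$ can be computed as $S^{-1/2}$, where $S$ solves the semidefinite constraints $\kappa^{-2}I\preceq S\preceq\kappa^2I$ and $A_0\tran SA_0\preceq(1-\gamma)^2S$.} In terms of the input $v_t=u_t+K_0x_t$, the dynamics are $x_{t+1}=A_0x_t+Bv_t+w_t$. Two trajectories with the same noise therefore satisfy
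\begin{equation}\label{eq:response}
    z_t-z'_t=\sum_{j\ge0}\Psi_j(v_{t-j}-v'_{t-j}),\qquad
    \Psi_0=\begin{pmatrix}0\\ I\end{pmatrix},\quad
    \Psi_j=\begin{pmatrix}I\\ -K_0\end{pmatrix}A_0^{j-1}B\quad(j\ge1),
\end{equation}
where
\begin{equation}\label{eq:decay}
    \norm{\Psi_0}=1,\qquad \norm{\Psi_j}\le\sqrt2\,\kappa_B\kappa^3(1-\gamma)^{j-1}\quad(j\ge1).
\end{equation}
A disturbance-action policy~\cite{ABHKS} is a matrix $M\in\R^{k\times dH}$. It chooses the input $M\phi_t$, where
\[
    \phi_t=(w_{t-1},\dots,w_{t-H})\in\R^{dH},\qquad H=\lceil\gamma^{-1}\log(2\kappa^3T)\rceil .
\]
Note that $(1-\gamma)^H\le1/(2\kappa^3T)$. We will keep $M\phi_t$ in the convex set
\[
    \cV=\{v\in\R^k:\norm v\le V,\ \norm{Q^{-1}Bv}\le V\},\qquad V=2\kappa^3W/\gamma .
\]
The next lemma, a variant of estimates in~\cite{ABHKS}, says that such inputs keep the system bounded and can imitate every $K\in\cK$.

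\begin{lemma}\label{lem:dap}
\begin{enumerate}[nosep,label=(\roman*)]
\item If every $v_t$ is within distance $W/\kappa_B$ of $\cV$, then $\norm{x_t},\norm{u_t}\le D_0$.
\item Let $K\in\cK$ have inputs $v_t^K$. Then $\norm{x_t^K},\norm{u_t^K}\le D_0$, and there is a policy $M_\star$ such that for all $t$,
\[
    M_\star\phi_t\in\cV,\qquad \norm{M_\star\phi_t-v_t^K}\le V(1-\gamma)^H,\qquad \norm{M_\star}_F^2\le4k\kappa^6/\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\norm{Q^{-1}x_{t+1}}\le(1-\gamma)\norm{Q^{-1}x_t}+V+2\kappa W$, and $2\kappa W\le V$. Hence $\norm{x_t}\le2\kappa V/\gamma$ and $\norm{u_t}\le2\kappa^2V/\gamma+2V\le D_0$.

(ii) Here $x_t^K=\sum_{i\ge1}A_K^{i-1}w_{t-i}$ has norm at most $\kappa^2W/\gamma$, which gives the first claim, and $v_t^K=(K_0-K)x_t^K$. Let the $i$-th block of $M_\star$ be $(K_0-K)A_K^{i-1}$. This matrix has norm at most $2\kappa^3(1-\gamma)^{i-1}$, so geometric sums give $\norm{M_\star\phi_t}\le V$ and the two displayed inequalities. Finally, $B(K_0-K)=A_K-A_0$, so
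\[
    \norm{Q^{-1}BM_\star\phi_t}\le W\sum_{i=1}^H\norm{Q^{-1}A_K^i-\Lambda Q^{-1}A_K^{i-1}}\le V. \qedhere
\]
\end{proof}

\section{Algorithm and Main Results}

Our main result concerns Algorithm~\ref{alg:main}. Throughout, $\tilde O$ hides factors polynomial in the problem parameters and in $\log T$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 hold with a radius $D\ge D_0$. Run Algorithm~\ref{alg:main} with
\[
    r^2=\min\Big\{\sqrt{\theta_2/\theta_1},\ \frac{W^2}{k\kappa_B^2}\Big\},\quad\text{where}\quad
    \theta_1=\frac{\beta k\kappa_B^2\kappa^6T}{2\gamma},\quad
    \theta_2=\frac{20\,dk\kappa^2C^2D^4(H+1)^4\log T}{\alpha}.
\]
Then
\[
    \Reg\le7k\kappa_B\kappa^4CD^2(H+1)^2\sqrt{\frac{d\beta\,T\log T}{\alpha\gamma}}+\tilde O(1).
\]
\end{theorem}

The bound of~\cite{CK} is expressed through a noise level $\sigma$ and the quantities $n=\min\{d,k\}$,
\[
    D_{x,u}=\frac{8\kappa_B\kappa^3W(H\kappa_B+1)}{\gamma},\qquad
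    \alpha_f=\frac{\alpha\sigma^2\gamma^2}{36\kappa^{10}},\qquad
    \beta_f=\frac{25\beta\kappa_B^2\kappa^6W^2H}{\gamma^2}.
\]
To compare, we read ``large enough'' in Assumption~3 as $D\ge D_{x,u}$, and take $D=\max\{D_0,D_{x,u}\}$. This is $D_{x,u}$ itself once $\log(2\kappa^3T)\ge\kappa^2$.

\begin{corollary}[the bound of Cassel and Koren]\label{cor:CK}
If in addition $\E[w_tw_t\tran]\succeq\sigma^2I$, then
\[
    \Reg\le4dkCD_{x,u}^2(H+1)^2\sqrt{T\big(3n^2+(15\beta_f/\alpha_f)\log T\big)}+\tilde O(1).
\]
This remains true with the first term divided by $d\sqrt H$.
\end{corollary}

The lower-order term in~\cite{CK} is $\tilde O(T^{1/4})$. Both results are proved in Section~\ref{sec:analysis}. The algorithm has three parts.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Exploration.} The learner adds $r\xi_t$ to her input. The coordinates of $\xi_t\in[-1,1]^k$ are independent, with density $p(y)=\frac{15}{16}(1-y^2)^2$. Let $q(y)=-p'(y)/p(y)=4y/(1-y^2)$, applied to vectors coordinatewise. Then for every continuously differentiable $f$,
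\begin{equation}\label{eq:stein}
    \E\xi=0,\qquad \E[\xi\xi\tran]=\tfrac17I,\qquad \E\norm{q(\xi)}^2=10k,\qquad \E[f(\xi)q(\xi)]=\E\nabla f(\xi).
\end{equation}
The first three are integrals of polynomials. The last, Stein's identity, is integration by parts, since $p(\pm1)=0$. We use $p$ instead of a Gaussian only to keep the state bounded.

\item \emph{Gradient estimate.} Each perturbation is charged with the costs of its own round and the next $H$:
\begin{equation}\label{eq:g}
    g_s=\frac{q(\xi_s)}{r}\sum_{t=s}^{\min\{s+H,T\}}c_t(z_t).
\end{equation}

\item \emph{Delayed least squares.} The policy of round $t$ is obtained from that of round $t-L$, where $L=2H+1$, by a recursive least squares step and a projection in the norm $\norm M_\Sigma^2=\operatorname{tr}(M\Sigma M\tran)$. The projection is a convex quadratic program with two quadratic constraints, so the algorithm is efficient.
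\end{enumerate}

\begin{algorithm}[t]
\caption{Bandit control via least squares}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} controller $K_0$, exploration radius $r$
\State \textbf{set:} $L=2H+1$, \ $\mu=\alpha/(2\kappa^2)$, \ $\lambda=HW^2$; \ $N_t=0$ and $\Sigma_t=\lambda I$ for $t\le0$
\For{$t=1,\dots,T$}
    \State $M_t=\argmin\{\norm{M-N_{t-L}}_{\Sigma_{t-L}}:M\phi_t\in\cV\}$ \ and \ $\Sigma_t=\Sigma_{t-L}+\phi_t\phi_t\tran$
    \State \textbf{Draw} $\xi_t$ and \textbf{play} $u_t=-K_0x_t+M_t\phi_t+r\xi_t$
    \State \textbf{Observe} $c_t(z_t)$ and $x_{t+1}$, and recover $w_t$
    \If{$s:=t-H\ge1$}
        \State $N_s=M_s-\mu^{-1}g_s\phi_s\tran\Sigma_s^{-1}$, with $g_s$ as in \eqref{eq:g}
    \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{The Reduction to Least Squares}

Fix $K\in\cK$, take $M_\star$ from Lemma~\ref{lem:dap}, and let
\[
    \Delta_t=(M_t-M_\star)\phi_t,\qquad
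    \mathcal R_{\mathrm{LS}}=\sum_{t=1}^T\Big(g_t\tran\Delta_t-\frac\mu2\norm{\Delta_t}^2\Big).
\]
By completing the square, $\mathcal R_{\mathrm{LS}}$ is $\mu/2$ times the regret of $M_1,\dots,M_T$ against $M_\star$ in least squares regression with features $\phi_t$ and targets $M_t\phi_t-g_t/\mu$.

The reduction uses only two properties of the policies: $M_t\phi_t\in\cV$, and
\begin{equation}\label{eq:delay}
    M_t\text{ is a function of }\xi_1,\dots,\xi_{t-H-1}.
\end{equation}
The latter holds because the features are fixed and $M_t$ uses only the estimates $g_s$ with $s\le t-L$. These are determined by the end of round $t-L+H=t-H-1$.

\begin{lemma}\label{lem:reduction}
$\displaystyle \E\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^K)\big)\le\E\,\mathcal R_{\mathrm{LS}}+\theta_1r^2+(2G+\beta)\kappa_B^2D^2 .$
\end{lemma}

\begin{proof}
Since $v_t-v_t^K=\Delta_t+r\xi_t+(M_\star\phi_t-v_t^K)$, equation \eqref{eq:response} gives
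\[
    z_t=y_t+\sum_{j=0}^H\Psi_j\Delta_{t-j},\qquad y_t:=z_t^K+e_t+\rho_t,
\]
where the exploration and truncation errors are
\[
    e_t=r\sum_{j\ge0}\Psi_j\xi_{t-j},\qquad
    \rho_t=\sum_{j>H}\Psi_j\Delta_{t-j}+\sum_{j\ge0}\Psi_j(M_\star\phi_{t-j}-v^K_{t-j}).
\]
We compare $z_t$ with $y_t$ by strong convexity, and $y_t$ with $z_t^K$ by smoothness.

\emph{Strong convexity.} The matrix $(K_0\ \ I)$ has norm at most $\sqrt2\kappa$. Its product with $\Psi_0$ is $I$, and its product with every other $\Psi_j$ is zero. So it maps $z_t-y_t$ to $\Delta_t$, and $\alpha\norm{z_t-y_t}^2\ge\mu\norm{\Delta_t}^2$. Therefore
\begin{equation}\label{eq:sc}
    c_t(z_t)-c_t(y_t)\le\sum_{s=t-H}^t\nabla c_t(z_t)\tran\Psi_{t-s}\Delta_s-\frac\mu2\norm{\Delta_t}^2 .
\end{equation}

\emph{Integration by parts.} Let $s\ge1$ and $s\le t\le s+H$, and condition on all perturbations except $\xi_s$. By \eqref{eq:delay}, this fixes $M_1,\dots,M_t$. Thus $\Delta_s$ is constant, and $z_t$ is a constant plus $r\Psi_{t-s}\xi_s$. The last identity in \eqref{eq:stein} now yields
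\[
    \E\big[\nabla c_t(z_t)\tran\Psi_{t-s}\Delta_s\big]=\frac1r\,\E\big[c_t(z_t)\,q(\xi_s)\tran\Delta_s\big].
\]
Sum \eqref{eq:sc} over $t$ and collect the terms with the same $s$. By \eqref{eq:g},
\begin{equation}\label{eq:first}
    \E\sum_{t=1}^T\big(c_t(z_t)-c_t(y_t)\big)\le\E\,\mathcal R_{\mathrm{LS}}.
\end{equation}

\emph{Smoothness.} By \eqref{eq:decay}, \eqref{eq:stein}, Lemma~\ref{lem:dap}(ii) and $\norm{\Delta_s}\le2V$,
\[
    \E\norm{e_t}^2\le\frac{kr^2}7\sum_{j\ge0}\norm{\Psi_j}^2\le\frac{3k\kappa_B^2\kappa^6r^2}{7\gamma}\le\frac{\theta_1r^2}{\beta T},\qquad
    \norm{\rho_t}\le\frac{6\kappa_B\kappa^3V(1-\gamma)^H}{\gamma}\le\frac{\kappa_BD}{T}.
\]
The vector $\nabla c_t(z_t^K)$ is deterministic and has norm at most $2GD$, and $\E e_t=0$. Hence
\[
    \E c_t(y_t)-c_t(z_t^K)\le\E\Big[\nabla c_t(z_t^K)\tran\rho_t+\beta\norm{e_t}^2+\beta\norm{\rho_t}^2\Big]
    \le\frac{\theta_1r^2+(2G+\beta)\kappa_B^2D^2}{T}.
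\]
Sum over $t$ and add \eqref{eq:first}.
\end{proof}

\section{Analysis}\label{sec:analysis}

It remains to bound the least squares regret. The argument is the usual one~\cite{HAK}, applied to each residue class of $t$ modulo $L$.

\begin{lemma}\label{lem:ls}
Let $\ell_t=\phi_t\tran\Sigma_t^{-1}\phi_t$. For any vectors $g_1,\dots,g_T$,
\[
    \mathcal R_{\mathrm{LS}}\le\frac{\mu L\lambda}2\norm{M_\star}_F^2+\frac1{2\mu}\sum_{t=1}^T\ell_t\norm{g_t}^2,
    \qquad\text{and}\qquad \sum_{t=1}^T\ell_t\le LdH\log T .
\]
\end{lemma}

\begin{proof}
Define $N_t$ by the formula in Algorithm~\ref{alg:main} for all $1\le t\le T$, and let $P_t=\norm{N_t-M_\star}^2_{\Sigma_t}$. The matrix $M_t$ is the projection of $N_{t-L}$ onto a convex set that contains $M_\star$, so
\[
    \norm{M_t-M_\star}_{\Sigma_t}^2=\norm{M_t-M_\star}^2_{\Sigma_{t-L}}+\norm{\Delta_t}^2\le P_{t-L}+\norm{\Delta_t}^2 .
\]
Expanding the square in $P_t$ then gives
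\[
    P_t\le P_{t-L}+\norm{\Delta_t}^2-\frac2\mu\,g_t\tran\Delta_t+\frac{\ell_t}{\mu^2}\norm{g_t}^2 .
\]
Multiply by $\mu/2$ and sum over $t$. Since $P_t\ge0$ always and $P_t=\lambda\norm{M_\star}_F^2$ for $t\le0$, the first claim follows.

For the second, $\det\Sigma_{t-L}=(1-\ell_t)\det\Sigma_t$, so $\ell_t\le\log\det\Sigma_t-\log\det\Sigma_{t-L}$. As $\norm{\phi_t}^2\le\lambda$, we have $\Sigma_t\preceq\lambda(1+\lceil T/L\rceil)I\preceq\lambda TI$. The sum over each residue class therefore telescopes to at most $dH\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\norm{r\xi_t}\le r\sqrt k\le W/\kappa_B$, Lemma~\ref{lem:dap}(i) gives $|c_t(z_t)|\le CD^2$. By \eqref{eq:stein} and \eqref{eq:g},
\[
    \E\norm{g_t}^2\le10k(H+1)^2C^2D^4/r^2 .
\]
The $\ell_t$ are deterministic and $LH\le2(H+1)^2$, so Lemma~\ref{lem:ls} yields
\[
    \E\,\mathcal R_{\mathrm{LS}}\le\theta_2/r^2+\alpha k\kappa^4LHW^2/\gamma .
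\]
Our choice of $r$ ensures that $\theta_1r^2+\theta_2/r^2\le2\sqrt{\theta_1\theta_2}+k\kappa_B^2\theta_2/W^2$. By Lemma~\ref{lem:reduction}, the expected regret against $K$ is at most
\[
    2\sqrt{\theta_1\theta_2}+\frac{k\kappa_B^2\theta_2}{W^2}+\frac{\alpha k\kappa^4LHW^2}{\gamma}+(2G+\beta)\kappa_B^2D^2 .
\]
The first term is the one claimed, with $2\sqrt{10}<7$ as its constant, and the others are $\tilde O(1)$. The bound depends on neither the noise nor $K$, so we may average over the noise and maximize over $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CK}]
We have $D_{x,u}\ge\gamma HD_0/\kappa^2$ and $\gamma H\ge1$, so $D\le\kappa^2D_{x,u}$. Taking traces in $\E[w_tw_t\tran]\succeq\sigma^2I$ gives $W^2\ge d\sigma^2$, and thus
\[
    \frac{\beta_f}{\alpha_f}=\frac{900\,\beta\kappa_B^2\kappa^{16}W^2H}{\alpha\sigma^2\gamma^4}\ge900H\,\kappa_B^2\kappa^{16}\,\frac{d\beta}{\alpha\gamma}.
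\]
The leading term in Theorem~\ref{thm:main} is therefore at most
\[
    \frac{7}{30\sqrt H}\,kCD_{x,u}^2(H+1)^2\sqrt{T(\beta_f/\alpha_f)\log T},
\]
which proves both claims.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AIEC} M.~Abdullah, G.~Iosifidis, S.~E. Elayoubi, and T.~Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.
\bibitem{ABHKS} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.
\bibitem{AHS} N.~Agarwal, E.~Hazan, and K.~Singh. Logarithmic regret for online control. In \emph{NeurIPS}, 2019.
\bibitem{CK} A.~Cassel and T.~Koren. Bandit linear control. In \emph{NeurIPS}, 2020. arXiv:2007.00759.
\bibitem{Cohen} A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar. Online linear quadratic control. In \emph{ICML}, 2018.
\bibitem{FS} D.~J. Foster and M.~Simchowitz. Logarithmic regret for adversarial online control. In \emph{ICML}, 2020.
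\bibitem{Ghai} U.~Ghai, A.~Gupta, W.~Xia, K.~Singh, and E.~Hazan. Online nonstochastic model-free reinforcement learning. In \emph{NeurIPS}, 2023. arXiv:2305.17552.
\bibitem{GHH} P.~Gradu, J.~Hallman, and E.~Hazan. Non-stochastic control with bandit feedback. In \emph{NeurIPS}, 2020.
\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
\bibitem{HL} E.~Hazan and K.~Levy. Bandit convex optimization: Towards tight bounds. In \emph{NeurIPS}, 2014.
\bibitem{LACL} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. In \emph{NeurIPS}, 2016.
\bibitem{MI} N.~Mhaisen and G.~Iosifidis. Optimistic online non-stochastic control via FTRL. In \emph{CDC}, 2024.
\bibitem{Shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{COLT}, 2013.
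\bibitem{Sim} M.~Simchowitz. Making non-stochastic control (almost) as easy as stochastic. In \emph{NeurIPS}, 2020.
\bibitem{SSNH} A.~Suggala, Y.~J. Sun, P.~Netrapalli, and E.~Hazan. Second order methods for bandit optimization and control. In \emph{COLT}, 2024.
\bibitem{SL} Y.~J. Sun and Z.~Lu. Tight rates for bandit control beyond quadratics. In \emph{NeurIPS}, 2024. arXiv:2410.00993.
\bibitem{SNH} Y.~J. Sun, S.~Newman, and E.~Hazan. Optimal rates for bandit nonstochastic control. In \emph{NeurIPS}, 2023.
\bibitem{WO} M.~J. Weinberger and E.~Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.
\bibitem{Williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.
\end{thebibliography}

\end{document}
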